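\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\theoname}[1]{{\bf (#1)}}

\newcommand{\TS}{\mathit{TS}}
\newcommand{\ex}{\mathit{exit}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\Edge}{\mathit{Edge}}
\newcommand{\Pend}{\mathit{Pend}}
\newcommand{\Ok}{\mathit{Ok}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\mathbin{\mathcal{U}}}
\newcommand{\Impl}{\Rightarrow}
\newcommand{\Bmod}{\mathcal{B}_{mod}}
\newcommand{\Bpart}{\mathcal{B}_{part}}
\newcommand{\tr}[1]{\stackrel{#1}{\rightarrow}}

\title{PLTL Partitioned Model Checking under Fairness Assumptions:\\
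Exact Conditions and Optimal Local Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the verification of a PLTL property $P$ under a fairness assumption
$f$ when the state space is partitioned and each part is checked alone. Chouali,
Julliand, Masson and Bellegarde stated that checking $f\Impl P$ on their
refinement based parts is sound for the properties of a class $\Bmod$. We show
that, within this class, the statement holds only for transition invariants. We
then correct the parts, and give a necessary and sufficient condition on $P$ for
the corrected check to be sound for all partitions and fairness assumptions. The
condition strictly extends $\Bmod$, and deciding it is PSPACE-complete.

Our main result removes the restriction on $P$ by letting the formula checked on
the parts differ from the global one. For every $P$ and $f$ we construct a
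finite list of PLTL formulas, each of which proves $f\Impl P$ when it holds on
all the corrected parts. Any test that accepts or rejects such parts in
isolation, and is sound on all partitioned systems over the observed variables,
is subsumed by one formula of the list. The formulas have exponential length and
their number is doubly exponential. Both orders of growth are necessary in the
worst case, but a successful formula, if there is one, is found in one pass over
the parts.

\medskip\noindent\textbf{keywords.}~PLTL model checking, fairness assumptions,
state space partitioning, refinement, ranking functions.
\end{abstract}

\section{Motivations}

Partitioned model checking is meant for transition systems that do not fit in
memory. The system is cut into parts, a model checker is run on each of them,
and the global property is inferred from the local verdicts. The difficulty is
to know when this inference is sound.

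Masson, Mountassir and Julliand~\cite{MMJ00} identified properties for which it
is. Chouali, Julliand, Masson and Bellegarde~\cite{CJMB05} added fairness. Their
main theorem (Theorem~5.2 of~\cite{CJMB05}) assumes that $\neg P$ is recognized
by a B\"uchi automaton of a class $\Bmod$ and that the parts come from a
refinement. It concludes that $f\Impl P$ holds globally if it holds on each
part. This leaves two questions. For which properties exactly is such a check
sound? And what can be done by parts for the other properties?

\subsection{Our Propositions}

The parts of~\cite{CJMB05} continue beyond their boundary along fair transitions
only. This look-ahead can hide errors. Among the suffix closed properties, which
include those of $\Bmod$, the conclusion of their theorem holds exactly for
transition invariants (Theorem~\ref{th:lookahead}). It fails for
$\Box(p\Impl\Diamond q)$, already on the protocol studied in~\cite{CJMB05}. We
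therefore stop each part at its boundary, which we mark with a proposition
$\ex$. For these parts we prove the following.

\begin{itemize}
\item \emph{An exact condition.} Checking $(f\vee\Diamond\ex)\Impl P$ on the
parts is sound for $f\Impl P$, for all $f$ and all partitions, if and only if
$P$ satisfies two closure conditions (Theorem~\ref{th:fair}). Deciding this is
PSPACE-complete. For suffix closed properties, the condition is captured by a
class of automata more expressive than $\Bmod$ (Theorem~\ref{th:class}).

\item \emph{Optimal local tests for all properties.} For arbitrary $P$ and $f$
we construct finitely many sound local PLTL formulas (Theorem~\ref{th:main}).
Consider any test that looks at one part at a time, in any logic or by any
algorithm, and that is sound on all partitioned systems over the observed
variables. Then one of our formulas succeeds on every system on which the test
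succeeds.

\item \emph{Cost.} A successful formula, if one exists, is found in one pass over
the parts. The time is linear in the system and exponential in the
specification, and the data kept between two parts has a size independent of
the system (Theorem~\ref{th:pass}). The exponential length and the doubly
exponential number of the formulas cannot be avoided (Theorem~\ref{th:lower}).
\end{itemize}

\subsection{Related Works}

The closest later work is by Julliand, Masson and Oudot~\cite{JMO09}. For a
partitioning guided by refinement, they give a larger class of properties
verifiable by parts. It is again defined through B\"uchi automata, and it
includes liveness properties under fairness assumptions. Our main theorem
restricts neither the property nor the partition. Our negative result concerns
only the parts defined in~\cite{CJMB05}.

Other methods let the pieces exchange information about their boundary states.
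Examples are the analysis of hierarchical machines~\cite{AY01}, assumption based
distributed model checking~\cite{BYZ05}, layered model checking~\cite{PDO22},
and the congruences of Pettinau and Matheja~\cite{PM26}. Such methods can be
complete, but their information grows with the boundary. Our one pass procedure
is a summary computation of this kind, with boundary states identified by their
labels, and its completeness when labels separate these states is to be
expected. The contribution of Theorems~\ref{th:main} and~\ref{th:lower} is to
determine the power of \emph{all} independent local tests, to attain it in PLTL,
and to give its cost.

Several tools are borrowed. Types and eventualities come from the tableau
method~\cite{LP85,VW86}. Rankings are the usual certificates for
liveness~\cite{Var91}. Closure under fusion and its iteration is used for
compositional reasoning in interval temporal logic by Moszkowski~\cite{Mos14}.
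The idea that a regular language inequality has finitely many maximal solutions
goes back to Conway~\cite{Con71} and, for $\omega$-powers, to Litovsky and
Timmerman~\cite{LT87}.

\medskip\noindent\textsl{Paper Organization.}
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:ref} defines the
parts. Section~\ref{sec:pmc} characterizes soundness. Section~\ref{sec:fair}
treats fairness and contains the main theorem. Section~\ref{sec:ex} revisits the
protocol T=1, Section~\ref{sec:perf} gives the complexity bounds, and
Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Transition Systems and PLTL}

We fix finitely many \emph{observed} variables, each with a finite domain of at
least two values. Their valuations are called \emph{letters} and form the
alphabet $\Sigma$. A letter is identified with the conjunction of atomic
propositions $x=v$ that describes it.

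\begin{definition}\theoname{Transition system}
A transition system $\TS$ has a finite set $S$ of states, a set $S_0\subseteq S$
of initial states, a finite set of transitions $s\tr{\alpha}s'$ carrying action
names, and a labelling $L:S\to\Sigma$. Every state has a successor. An execution
is an infinite path $s_0s_1\cdots$ with $s_0\in S_0$. Its word is
$L(s_0)L(s_1)\cdots$.
\end{definition}

Two states may have the same letter, since a system may have unobserved
variables. PLTL formulas are built from $\true$ and the atomic propositions with
the Boolean connectives, $\nxt$ and $\until$. They have their usual semantics on
infinite words, and $\Diamond$, $\Box$ are the usual abbreviations. We write
$\mathcal{L}(P)$ for the set of models of $P$, and $\TS\models P$ when the words
of all executions are models. We put $w[i..j]=w_i\cdots w_j$ and
$w[i..]=w_iw_{i+1}\cdots$.

A property is \emph{suffix closed} if every suffix of a model is a model. It is a
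\emph{transition invariant} if, for some $E\subseteq\Sigma^2$, its models are the
words whose factors of length two all lie in $E$.

\subsection{Fairness}

\begin{definition}\theoname{Fairness assumption}
A fairness assumption is a formula
$f=\bigwedge_{i=1}^m(\Box\Diamond e_i\Impl\Box\Diamond t_i)$, where $m\ge0$ and
the $e_i$, $t_i$ contain no temporal operator.
\end{definition}

In~\cite{CJMB05}, $f$ comes from a \emph{fair transition system}. This is a
system with sets $F_1,\dots,F_m$ of \emph{fair} transitions such that:
(a)~the transitions of $F_i$ share one action name;
(b)~every nonempty path from the source to the target of a transition of $F_i$
uses a transition of $F_i$;
(c)~a fair transition is the only one with its source and action name.
Then $e_i$ and $t_i$ describe the sources and the targets of $F_i$. A
\emph{computation} is an execution that, for each $i$, takes transitions of $F_i$
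infinitely often if it visits their sources infinitely often. When states have
distinct letters, computations satisfy $f$.

\subsection{B\"uchi Automata}

Our automata read letters and have one initial state $q_0$. We use the following
classical facts~\cite{LP85,SC85,VW86}. A formula with $k$ distinct subformulas
has a B\"uchi automaton with $2^{O(k)}$ states, which can be explored in
polynomial space. It can be model checked on $\TS$ in time $2^{O(k)}|\TS|$.
Satisfiability of PLTL is PSPACE-complete.

Read letter by letter, an automaton of the class $\Bmod$ of~\cite{CJMB05} has
three features. The state $q_0$ has a loop on every letter. Every transition
from a state other than $q_0$ has an accepting target. If $q\tr{a}q'$ and $q'$ is
accepting, then $q'$ has an outgoing $a$-transition. We say that $P$
\emph{belongs to} a class of automata when $\mathcal{L}(\neg P)$ is recognized by
a member of the class. The loops on $q_0$ make every property of $\Bmod$ suffix
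closed.

\section{Refinement and Parts}\label{sec:ref}

A \emph{partitioned system} is a transition system with a partition of its states
into \emph{classes}. A transition is \emph{crossing} if its ends lie in different
classes. An \emph{entry state} is an initial state or the target of a crossing
transition. For a class $C$, let $Y_C$ be the set of targets of the crossing
transitions that leave $C$.

In~\cite{CJMB05}, the classes are the fibres of the gluing function from a
refined system to an abstract one. Refinement asks that old actions be
simulated, that new actions stay in a fibre and do not diverge, and that the
abstract fairness constraints be preserved. Every partition arises in this way.
Indeed, take as abstract system the quotient, with all the action names and no
fairness constraint: simulation holds by construction and the other requirements
are void. So quantifying over all refinements is the same as quantifying over
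all partitions.

\begin{definition}\theoname{Part}\label{def:part}
The part of a class $C$ has the states $C\cup Y_C$, with their letters. Its
initial states are the entry states in $C$. Its transitions are those with source
in $C$, and a \texttt{Skip} loop on each state of $Y_C$. A new proposition $\ex$
holds exactly on $Y_C$.
\end{definition}

A \emph{block} is a finite word $u=a_0\cdots a_\ell$ over $\Sigma$ with
$\ell\ge1$. A \emph{tail} is an infinite word over $\Sigma$. An execution of a
part either stays in $C$, and spells a tail, or reaches $Y_C$, and spells a block
whose last letter is that of the state reached. These are the tails and the
blocks \emph{of the part}.

If $x$ starts with the last letter of $u$, the \emph{fusion} $u\odot x$ is their
concatenation with this letter written once. For a set $G$ of blocks and a set
$Z$ of tails, $\Prod(G,Z)$ is the set of \emph{products}
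\[
u_0\odot\cdots\odot u_{k-1}\odot z\quad(k\ge0)
\qquad\text{and}\qquad
u_0\odot u_1\odot\cdots ,
\qquad u_i\in G,\ z\in Z .
\]
We call them finite and infinite products respectively; both are infinite words.
The infinite products form the set $G^{\omega}$. A product is \emph{simple} if it
is finite or if its sequence of blocks is ultimately periodic.

\begin{lemma}\label{lem:cut}
Let $G$ and $Z$ contain the blocks and the tails of all parts of a partitioned
system. Then the word of each execution is in $\Prod(G,Z)$.
\end{lemma}

\begin{proof}
Cut the execution at the target of each crossing transition that it takes.
\end{proof}

The converse fails for a single system, but holds for simple products if parts
may be reconnected.

\begin{lemma}\label{lem:rewire}
Let $\mathcal{R}$ be any family of partitioned systems, and let $G$, $Z$ be the
sets of blocks and tails of their parts. Every simple product in $\Prod(G,Z)$ is
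the word of an execution of a partitioned system each of whose parts is
isomorphic to a part of a member of $\mathcal{R}$.
\end{lemma}

\begin{proof}
Describe the product by pieces $x_0,\dots,x_k$ and a successor function $\nu$,
with $\nu(i)=i+1$ for $i<k$. Either $x_k$ is a tail, or it is a block and
$\nu(k)<k$; the strict inequality is obtained by doubling the period. For each
$i$ take a separate copy $R_i$ of a member of $\mathcal{R}$ in which $x_i$ is
spelled from an entry state $s_i$ of a class $C_i$. If $x_i$ is a block, let
$y_i\in Y_{C_i}$ be the state where this path ends. Then $L(y_i)=L(s_{\nu(i)})$.

Form the disjoint union of the $R_i$ and declare all its entry states initial.
For each block $x_i$, redirect to $s_{\nu(i)}$ all the transitions from $C_i$ to
$y_i$. The set of entry states does not change. In the part of $C_i$, the state
$y_i$ is replaced by $s_{\nu(i)}$. This state has the same letter, and it differs
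from all other states of the part because it lies in another copy. So all parts
are unchanged up to isomorphism. The chosen paths now follow one another, and
spell the product from $s_0$.
\end{proof}

\section{Partitioned Model Checking}\label{sec:pmc}

\subsection{Local Tests}

\begin{definition}\theoname{Sound local test}\label{def:test}
A local test is any set $T$ of parts closed under isomorphism. A partitioned
system passes $T$ if all its parts are in $T$. The test is sound for a formula
$\Phi$ if every partitioned system over $\Sigma$ that passes $T$ satisfies
$\Phi$.
\end{definition}

A test sees the graph of a part, its initial states, its action names, its
letters and $\ex$. It need not be computable. It does not see where an exit leads
or which entry states are globally initial, unless the letters record this. A
method intended only for parts of a special form is covered, by rejecting the
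other parts.

A \emph{local formula} is a PLTL formula $Q$ that may mention $\ex$. It defines
the test $\{M\mid M\models Q\}$. A tail satisfies $Q$ if it does so with $\ex$
false everywhere. A block $u=a_0\cdots a_\ell$ satisfies $Q$ if the word
\[
\bar u=(a_0,\neg\ex)\cdots(a_{\ell-1},\neg\ex)\,(a_\ell,\ex)^\omega
\]
does. Let $G_Q$ and $Z_Q$ be the sets of blocks and tails that satisfy $Q$.

\begin{theorem}\label{th:crit}
A local formula $Q$ is sound for $\Phi$ if and only if
$\Prod(G_Q,Z_Q)\subseteq\mathcal{L}(\Phi)$. This can be decided in polynomial
space.
\end{theorem}

\begin{proof}
The inclusion is sufficient by Lemma~\ref{lem:cut}.

Let $\mathcal{A}$ be a B\"uchi automaton for $Q$. Define an automaton
$\mathcal{A}'$ which, on a letter $a$, simulates $\mathcal{A}$ on $(a,\neg\ex)$.
At any position but the first, if $\mathcal{A}$ accepts $(a,\ex)^\omega$ from the
current state, $\mathcal{A}'$ may instead \emph{restart}, that is, read
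$(a,\neg\ex)$ from $q_0$. A run is accepting if it has infinitely many restarts
or infinitely many accepting states. The restart positions of an accepting run
cut the word into a product of $\Prod(G_Q,Z_Q)$, and every such product has an
accepting run. The inclusion thus says that no word is accepted both by
$\mathcal{A}'$ and by an automaton for $\neg\Phi$. This is checked on the fly in
polynomial space.

If the inclusion fails, the two automata have an ultimately periodic joint
accepting run. Build a system consisting of one lasso that spells its word, and
cut it into classes so that a new class begins at each restart. If there are
infinitely many restarts, choose the loop to begin at a restart and to contain
at least two. Otherwise let it begin after the last one. Each part has a single
execution, which spells a member of $G_Q\cup Z_Q$. The system passes $Q$ and
violates $\Phi$.
\end{proof}

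\subsection{Properties Verifiable by Parts}

A formula $P$ over $\Sigma$ is \emph{verifiable by parts} if it is sound for
itself. Here $Z_P=\mathcal{L}(P)$, and a block $u$ with last letter $a$ is in
$G_P$ when its \emph{extension} $ua^\omega$ satisfies $P$.

\begin{definition}\theoname{Class $\Bpart$}
A B\"uchi automaton is in $\Bpart$ if $q_0$ has a loop on every letter and no
other incoming transition, and if, for every transition $q\tr{a}q'$ with
$q\ne q_0$, the word $a^\omega$ is accepted from $q$.
\end{definition}

\begin{theorem}\label{th:class}
A property $P$ is verifiable by parts if and only if
\begin{equation}\label{eq:closure}
G_P\odot\mathcal{L}(P)\subseteq\mathcal{L}(P)
\qquad\text{and}\qquad
G_P^{\omega}\subseteq\mathcal{L}(P).
\end{equation}
Deciding this is PSPACE-complete. If $P$ is suffix closed, then
(\ref{eq:closure}) holds if and only if $P$ belongs to $\Bpart$.
\end{theorem}

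\begin{proof}
The first equivalence and the upper bound follow from Theorem~\ref{th:crit}. For
hardness, take a formula $\varphi$, a fresh proposition $p$, and
$P=\neg(\Diamond\varphi\wedge\Box\Diamond p\wedge\Box\Diamond\neg p)$. Every block
is in $G_P$, so $G_P^\omega=\Sigma^\omega$. Hence (\ref{eq:closure}) holds exactly
when $P$ is valid, that is, when $\varphi$ is unsatisfiable.

Suppose that an automaton of $\Bpart$ recognizes $\mathcal{L}(\neg P)$ and has an
accepting run on a product $w\in\Prod(G_P,Z_P)$. Since a product exists, $P$ is
satisfiable, so $q_0$ is not accepting. The run therefore leaves $q_0$ for good,
on reading some $w_j$. Consider the piece of the product that starts at a position
$b\le j$ and either is the tail or ends at a position $e>j$. The run is in $q_0$
at position $b$. If the piece is the tail, it is accepted. Otherwise the run reads
$w_e$ from a state other than $q_0$, so the extension of the piece is accepted.
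Both cases contradict the choice of the pieces. This proves (\ref{eq:closure}).

Conversely, let $P$ be suffix closed and satisfy (\ref{eq:closure}). Let $K$ be
the set of words that violate $P$ and have no prefix in $G_P$. It is
$\omega$-regular because $G_P$ is regular. We claim that
$\mathcal{L}(\neg P)=\Sigma^*K$. Suffix closure gives $\supseteq$. Let $w$ violate
$P$, and put $J=\{e\ge1\mid w[0..e]\in G_P\}$. By suffix closure,
$w[e..e']\in G_P$ for all $e<e'$ in $J$. So $J$ is finite, since otherwise
$w\in G_P^\omega$. If $J$ is empty then $w\in K$. If not, let $j=\max J$. By the
first inclusion in (\ref{eq:closure}), $w[j..]$ violates $P$, and
$w[j..e]\in G_P$ with $e>j$ would give $e\in J$. Hence $w[j..]\in K$, which proves
the claim.

If a block $u$ is a prefix of a word of $K$, then its extension is in $K$. Indeed,
this extension violates $P$, and each block that is a prefix of it either is a
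prefix of $u$ or has the same extension as $u$. Take an automaton for $K$ in which
$q_0$ is not accepting and has no incoming transition, and in which every
transition lies on an accepting run. For each letter $a$, add an accepting state
$q_a$ with an $a$-loop. Add $q\tr{a}q_a$ whenever $q\neq q_0$ has an
$a$-transition. The new accepting runs read extensions of blocks that are
prefixes of words of $K$, so the language is still $K$. Adding the loops on $q_0$
gives an automaton of $\Bpart$ for $\Sigma^*K$.
\end{proof}

\begin{remark}\label{rem:strict}\rm
An automaton of $\Bmod$ is in $\Bpart$ unless $q_0$ is accepting, in which case
$P$ is unsatisfiable. So all properties of $\Bmod$ satisfy (\ref{eq:closure}). For
independent propositions $p$ and $q$, so do $\Diamond q$ and $p\until q$, which
are not suffix closed.

The extension is strict for suffix closed properties too. Let
$P=\Box(p\Impl\Box\Diamond q\wedge\Box\Diamond\neg q)$. Then $G_P$ consists of the
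blocks where $p$ never holds, and (\ref{eq:closure}) follows. Take letters
$a\models p$, $b\models\neg p\wedge q$ and $c\models\neg p\wedge\neg q$. An
automaton of $\Bmod$ for $\neg P$ would accept $a(bc)^kb^\omega$ by a run that
leaves $q_0$ at once, and is in accepting states from the second step on. For
large $k$, pumping would make it accept $a(bc)^\omega$, a model of $P$.
\end{remark}

\section{Partitioned Model Checking under Fairness Assumptions}\label{sec:fair}

\subsection{Parts with a Fair Look-Ahead}

In this subsection, systems are fair transition systems whose states are reachable
and have distinct valuations. They may use variables that $P$ does not mention,
and $f$ is their own fairness assumption.

For a class $C$, let $W_C$ be the set of states reached from $Y_C$ by a nonempty
path of fair transitions. The part of~\cite[Definition~4.5]{CJMB05}, which we call
the \emph{look-ahead part}, has the states $C\cup Y_C\cup W_C$. It starts at the
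entry states in $C$. It contains the transitions with source in $C$ and those from
$Y_C\cup W_C$ to $W_C$, and states left without a successor receive a
\texttt{Skip} loop. We call $P$ \emph{verifiable by look-ahead parts} if, for every
such system and partition, $f\Impl P$ holds on the system whenever it holds on all
look-ahead parts. Theorem~5.2 of~\cite{CJMB05} asserts this for every $P$ in
$\Bmod$.

\begin{theorem}\label{th:lookahead}
A suffix closed PLTL property is verifiable by look-ahead parts if and only if it
is a transition invariant.
\end{theorem}

\begin{proof}
Suppose an execution violates a transition invariant on a transition $s\to s'$.
The look-ahead part of the class of $s$ has a path from an initial state that ends
with this transition. Continue it into a terminal strongly connected component of
the part, and take every transition of that component infinitely often. The part
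contains every fair transition that leaves one of its states. So this execution is
a computation, and it violates $f\Impl P$.

Now let $P$ be suffix closed and not a transition invariant. Call a finite word
\emph{legal} if it is a prefix of a model of $P$. It is then a prefix of an
ultimately periodic model, and its factors are legal. Since $P$ is not the
transition invariant given by the legal words of length two, some ultimately
periodic word $w$ violates $P$ although its factors of length two are all legal.

We may assume that, from some position on, all factors of $w$ are legal. This is
clear if all prefixes are legal. If $w[0..j]$ is not legal, replace $w[j..]$ by an
ultimately periodic model starting with $w_j$.

Spell $w$ by a lasso $x_0\to\cdots\to x_{d}\to x_k$, with initial state $x_0$.
Unroll it so that $k\ge1$, $d\ge k+2$, $w_{k-1}=w_{d}$, and $w_kw_{k+1}w_{k+2}$ is
legal. Give the name $\alpha$ to $x_{k+1}\to x_{k+2}$, and the name $\beta$ to its
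other transitions. For each $i\in\{1,\dots,d\}\setminus\{k+1\}$, choose an
ultimately periodic word $z_i$ such that
\begin{equation}\label{eq:side}
w_{i-1}w_iz_i\models P,
\qquad\text{and moreover}\qquad
w_kw_{k+1}w_{k+2}z_{k+2}\models P .
\end{equation}
Add a fresh lasso spelling $z_i$, and a transition from $x_i$ to its first state.
All added transitions are named $\alpha$. Let $F_1$, the only fairness set, consist
of all $\alpha$-transitions. Every state but $x_0$ has exactly one outgoing
$\alpha$-transition, and the target of an $\alpha$-transition is entered by
$\alpha$-transitions only. So conditions (a)--(c) hold. Distinguish the states by
an extra variable, and take the partition into singletons.

In the look-ahead part of $\{s\}$, the only possible $\beta$-transition leaves $s$,
and if it exists then no path of the part returns to $s$. There is no
\texttt{Skip} loop. An execution thus takes one transition from $s$ and then only
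$\alpha$-transitions. Its word is a suffix of a word in (\ref{eq:side}), so it
satisfies $P$. However, the main lasso is a computation, since it takes
$x_{k+1}\to x_{k+2}$ infinitely often, and it violates $P$.
\end{proof}

For independent $p$ and $q$, the property $\Box(p\Impl\Diamond q)$ is in $\Bmod$
and is not a transition invariant. So Theorem~5.2 of~\cite{CJMB05} does not hold
as stated. Our proof is unchanged if only fair transitions are kept from
$Y_C\cup W_C$, as in the informal description in~\cite{CJMB05}. It is also
unchanged if $f\Impl P$ is read as ``every computation satisfies $P$''.

\subsection{The Exact Condition under Fairness}

From now on, parts are those of Definition~\ref{def:part}. An execution that leaves
a class may go on fairly elsewhere, so the local check must not discard it.

\begin{theorem}\label{th:fair}
For every PLTL property $P$, the following are equivalent:
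\begin{enumerate}
\item for every fairness assumption $f$, the local formula
$(f\vee\Diamond\ex)\Impl P$ is sound for $f\Impl P$;
\item $P$ satisfies (\ref{eq:closure}).
\end{enumerate}
In particular, the first statement holds for all properties of $\Bpart$ and of
$\Bmod$.
\end{theorem}

\begin{proof}
With $f=\true$, the first statement gives the second by Theorem~\ref{th:class}.
Assume (\ref{eq:closure}). The blocks of the local formula form $G_P$, and its
tails form $\mathcal{L}(f\Impl P)$. Let $w$ be a product of these that satisfies
$f$. If the product is infinite, then $w\in G_P^\omega\subseteq\mathcal{L}(P)$. If
it is finite, its tail is a suffix of $w$, so the tail satisfies $f$ and hence $P$.
The first inclusion in (\ref{eq:closure}) then gives $w\models P$. We conclude by
Theorem~\ref{th:crit}.
\end{proof}

\subsection{Arbitrary Properties}

Let $P$ be any PLTL property and $f$ any fairness assumption. Put
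$\Phi=(f\Impl P)$ and $n=|\Phi|+\lceil\log_2|\Sigma|\rceil$. Let $\cl$ be the set
of subformulas of $\Phi$ and of $\true\until\true$. Its members of the form
$\psi_1\until\psi_2$ are the \emph{eventualities}; there is at least one.

\begin{definition}\theoname{Type}
The type of an infinite word $w$ consists of its first letter and the set of
formulas of $\cl$ that $w$ satisfies. We write $\Theta$ for the set of types of all
infinite words, and $N=|\Theta|\le 2^{O(n)}$.
\end{definition}

A type $\theta$ with letter $a$ is described by the formula
$\chi_\theta=a\wedge\bigwedge_{\psi\in\theta}\psi\wedge
\bigwedge_{\psi\in\cl\setminus\theta}\neg\psi$.

We first evaluate a formula inside a part, given the type $\theta$ of what follows
the exit. Let $[\psi]$ be $\true$ if $\psi\in\theta$ and $\false$ otherwise. The
translation $\psi\mapsto\psi^\theta$ fixes $\true$ and the atomic propositions,
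commutes with the Boolean connectives, and satisfies
\begin{align*}
(\nxt\psi)^\theta&=(\ex\wedge[\nxt\psi])\vee(\neg\ex\wedge\nxt\psi^\theta),\\
(\psi_1\until\psi_2)^\theta&=(\neg\ex\wedge\psi_1^\theta)\until
\bigl((\neg\ex\wedge\psi_2^\theta)\vee(\ex\wedge[\psi_1\until\psi_2])\bigr).
\end{align*}

\begin{lemma}\label{lem:rel}
Let $u=a_0\cdots a_\ell$ be a block, and let $z$ be a word of type $\theta$ that
starts with $a_\ell$. For $\psi\in\cl$ and $0\le j\le\ell$, the formula $\psi$
holds at position $j$ of $u\odot z$ if and only if $\psi^\theta$ holds at position
$j$ of $\bar u$.
\end{lemma}

\begin{proof}
We use induction on $\psi$. The atomic and Boolean cases are immediate. At
$j=\ell$, the translation of a formula $\psi$ headed by $\nxt$ or $\until$
evaluates to $[\psi]$, which is the truth value of $\psi$ on $z$. Let $j<\ell$. For
$\nxt$, use the induction hypothesis at $j+1$. The formula $\psi_1\until\psi_2$
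holds at $j$ in exactly two situations. Either $\psi_2$ holds at some
$i\in[j,\ell)$ and $\psi_1$ holds on $[j,i)$, or $\psi_1$ holds on $[j,\ell)$ and
$\psi_1\until\psi_2$ holds at $\ell$. These are the two ways of satisfying the
translation.
\end{proof}

So the type of $u\odot z$ depends only on $u$ and $\theta$. We denote it by
$u\cdot\theta$; the notation implies that $u$ ends with the letter of $\theta$. An
eventuality $\eta=\psi_1\until\psi_2$ is \emph{pending along} $(u,\theta)$ if
$\eta\wedge\neg\psi_2$ holds at all positions $j<\ell$ of $u\odot z$. For a type
$\theta'$ with letter $a'$, put
\[
\Edge_{\theta,\theta'}=\Diamond(\ex\wedge a')\wedge(\chi_\theta)^{\theta'},
\qquad
\Pend_{\eta,\theta'}=(\eta\wedge\neg\psi_2)^{\theta'}\until\ex .
\]
By Lemma~\ref{lem:rel}, a block $u$ satisfies $\Edge_{\theta,\theta'}$ exactly when
$\theta=u\cdot\theta'$. In that case it satisfies $\Pend_{\eta,\theta'}$ exactly
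when $\eta$ is pending along $(u,\theta')$. No tail satisfies
$\Edge_{\theta,\theta'}$.

The next lemma is the correctness of the tableau method, stated for blocks.

\begin{lemma}\label{lem:limit}
Suppose $\theta_i=u_i\cdot\theta_{i+1}$ for all $i\ge0$, and each eventuality fails
to be pending along $(u_i,\theta_{i+1})$ for infinitely many $i$. Then
$w=u_0\odot u_1\odot\cdots$ has type $\theta_0$.
\end{lemma}

\begin{proof}
Choose words $z_i$ of type $\theta_i$. To a position $j$ of $w$ lying in $u_i$,
assign the set $X_j$ of formulas of $\cl$ true at the corresponding position of
$u_i\odot z_{i+1}$. A position shared by $u_i$ and $u_{i+1}$ receives the formulas
of $\theta_{i+1}$ from both. Thus $X_j$ agrees with the letter $w_j$ and with the
Boolean connectives. Moreover, for formulas of $\cl$,
\begin{align*}
\nxt\psi\in X_j&\iff\psi\in X_{j+1},\\
\psi_1\until\psi_2\in X_j&\iff\psi_2\in X_j\text{ or }
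(\psi_1\in X_j\text{ and }\psi_1\until\psi_2\in X_{j+1}).
\end{align*}
We show by induction on $\psi$ that $\psi\in X_j$ if and only if $\psi$ holds at
position $j$ of $w$. Only $\eta=\psi_1\until\psi_2$ needs an argument. If $\eta$
holds at $j$, apply the last equivalence backwards from a witness for $\psi_2$. If
$\eta\in X_j$, apply it forwards: $\psi_1$ and $\eta$ persist until $\psi_2$
appears. It does appear, since otherwise $\eta$ would be pending along all but
finitely many $(u_i,\theta_{i+1})$.
\end{proof}

\begin{definition}\theoname{Ranking}\label{def:rank}
A ranking is a triple $\rho=(D,r,h)$, where $D\subseteq\Theta$,
$r:D\to\{1,\dots,N\}$, and $h$ maps $\{1,\dots,N\}$ to the eventualities. A block or
tail $x$ respects $\rho$ if:
\begin{itemize}
\item[(R1)] every type that omits $\Phi$ and has the first letter of $x$ is in $D$;
\item[(R2)] if $x$ is a tail, its type is not in $D$;
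\item[(R3)] if $x$ is a block and $\theta=x\cdot\theta'$ is in $D$, then
$\theta'\in D$ and $r(\theta')\le r(\theta)$; moreover, in case of equality,
$h(r(\theta))$ is pending along $(x,\theta')$.
\end{itemize}
\end{definition}

The set $D$ bounds the types that a counterexample can have at an entry state. The
rules prevent such an execution both from staying in a class and from changing
class forever.

Let $I_D$ be the set of letters $a$ such that $D$ contains every type with letter
$a$ that omits $\Phi$. Define
\[
\Ok_{\theta,\theta'}=
\begin{cases}
\true&\text{if $\theta'\in D$ and $r(\theta')<r(\theta)$,}\\
\Pend_{h(r(\theta)),\theta'}&\text{if $\theta'\in D$ and $r(\theta')=r(\theta)$,}\\
\false&\text{otherwise.}
\end{cases}
\]
Then a block or tail respects $\rho$ if and only if it satisfies the local formula
\[
Q_\rho=\Bigl(\bigvee_{a\in I_D}a\Bigr)\wedge
\bigwedge_{\theta\in D}\Bigl((\Box\neg\ex\Impl\neg\chi_\theta)\wedge
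\bigwedge_{\theta'\in\Theta}(\Edge_{\theta,\theta'}\Impl\Ok_{\theta,\theta'})\Bigr).
\]

\begin{lemma}\label{lem:rank}
For arbitrary sets $G$ of blocks and $Z$ of tails, the following are equivalent:
\begin{enumerate}
\item all members of $G\cup Z$ respect one common ranking;
\item every product in $\Prod(G,Z)$ satisfies $\Phi$;
\item every simple product in $\Prod(G,Z)$ satisfies $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
$1\Impl2$. Suppose a product $w$ with blocks $u_0,u_1,\dots$ violates $\Phi$. Let
$\theta_i$ be the type of the suffix of $w$ that starts with its piece of index
$i$, so that $\theta_i=u_i\cdot\theta_{i+1}$. By (R1), $\theta_0\in D$. By (R3), all
the $\theta_i$ are in $D$ and their ranks do not increase. By (R2), the product has
no tail. So the rank is eventually a constant $c$. Write
$h(c)=\psi_1\until\psi_2$. By (R3), $h(c)\wedge\neg\psi_2$ holds at every position
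of $w$ from some point on, which is impossible.

$2\Impl3$ is trivial.

$3\Impl1$. Consider the graph on $\Theta$ with an edge $\theta\tr{u}\theta'$
whenever $u\in G$ and $\theta=u\cdot\theta'$. A \emph{root} is a type that omits
$\Phi$ and whose letter starts some member of $G\cup Z$. Let $D$ be the set of types
reachable from the roots, roots included. Then (R1) holds. If some $z\in Z$ had its
type in $D$, the labels of a path from a root to this type, followed by $z$, would
give a finite product whose type is the root. This product would violate $\Phi$. So
(R2) holds.

Number the strongly connected components of the subgraph on $D$ so that every edge
between two components decreases the number. Let $r(\theta)$ be the number of the
component of $\theta$. Suppose that some component has, for every eventuality
$\eta$, an internal edge $\theta\tr{u}\theta'$ such that $\eta$ is not pending along
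$(u,\theta')$. Follow a path from a root to this component, then repeat a closed walk
through these edges. By Lemma~\ref{lem:limit}, the labels form a simple product whose
type is the root, a contradiction. So each component $c$ has an eventuality $h(c)$
that is pending along all its internal edges. Define $h$ arbitrarily on unused
numbers. Then (R3) holds.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:main}
Let $P$ be any PLTL property and $f$ any fairness assumption. The local formulas
$Q_\rho$ associated with $\Phi=(f\Impl P)$ can be computed from $\Phi$ and $\Sigma$.
There are at most $2^{2^{O(n)}}$ of them, each of length $2^{O(n)}$, and they have
the following properties.
\begin{enumerate}
\item \textbf{Soundness.} If some $Q_\rho$ holds on all parts of a partitioned system
$\TS$, then $\TS\models f\Impl P$.
\item \textbf{Optimality.} For every local test $T$ that is sound for $f\Impl P$,
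there is one ranking $\rho$ such that every partitioned system that passes $T$ also
passes $Q_\rho$.
\item \textbf{Completeness for separated entries.} Suppose that distinct entry states
of $\TS$ have distinct letters, and let $\iota$ be the disjunction of the letters of
its initial states. Then $\TS\models f\Impl P$ if and only if $\TS$ passes one of the
formulas associated with $f\Impl(\iota\Impl P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\Theta$ is computed by testing the candidate formulas $\chi_\theta$ for
satisfiability. There are at most $(N+1)^N(n+1)^N$ rankings, and $Q_\rho$ has length
$N^2n^{O(1)}$.

Soundness follows from Lemma~\ref{lem:cut} and the implication $1\Impl2$ of
Lemma~\ref{lem:rank}.

For optimality, let $\mathcal{R}$ be the family of all systems that pass $T$, and let
$G$, $Z$ collect the blocks and tails of their parts. By Lemma~\ref{lem:rewire}, every
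simple product is the word of an execution of a system that passes $T$. As $T$ is
sound, the product satisfies $\Phi$. Lemma~\ref{lem:rank} gives a ranking $\rho$
respected by all of $G\cup Z$. So every member of $\mathcal{R}$ passes $Q_\rho$.

In the last item, the ``if'' direction is soundness, since initial states satisfy
$\iota$. Conversely, consider a product of blocks and tails of the parts of $\TS$
that satisfies $\iota$. Each piece is spelled from an entry state, and each block
ends in one. Entry states are determined by their letters, so these paths join into
an execution of $\TS$. If $\TS\models f\Impl P$, all products therefore satisfy
$f\Impl(\iota\Impl P)$, and Lemma~\ref{lem:rank} gives a ranking for this formula.
\end{proof}

In particular, whenever $P$ satisfies (\ref{eq:closure}), one formula $Q_\rho$
subsumes the check of Theorem~\ref{th:fair}.

\section{Example of the Protocol T=1}\label{sec:ex}

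The refined protocol of~\cite[Section~6]{CJMB05} has fourteen states with distinct
valuations, and initial state $r_0$. Its classes and transitions are as follows.
\[
\begin{array}{l|l}
\text{class}&\text{transitions}\\\hline
\{r_0,r_2,r_3,r_4,r_{10}\}&
r_0\to r_1,r_2,r_{12};\quad r_{10}\to r_2,r_{11},r_{12};\quad
r_2,r_4\to r_3;\quad r_3\to r_4,r_5\\
\{r_5,r_7,r_8,r_9,r_{12}\}&
r_5\to r_0,r_6,r_7;\quad r_{12}\to r_0,r_7,r_{13};\quad
r_7,r_9\to r_8;\quad r_8\to r_9,r_{10}\\
\{r_6,r_{13}\}&r_6,r_{13}\to r_0\\
\{r_1,r_{11}\}&r_1,r_{11}\to r_0
\end{array}
\]
The set $F_1$ consists of the ejections $r_0\to r_1$, $r_5\to r_6$,
$r_{10}\to r_{11}$ and $r_{12}\to r_{13}$. The other fairness sets are
$F_2=\{r_8\to r_{10}\}$ and $F_3=\{r_3\to r_5\}$.

\subsection{An Error Hidden by the Look-Ahead}

Let $p$ describe $r_0$. Let $q$ be
$\mathit{ReaderF}_2=\mathit{lb}\wedge\mathit{Cstatus}_2=\mathit{out}$, which holds
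exactly in $r_1$, $r_6$ and $r_{13}$. The computation
$(r_0r_{12}r_7r_8r_{10}r_{11})^\omega$ violates $P=\Box(p\Impl\Diamond q)$.

Yet all four look-ahead parts satisfy $f\Impl P$. In the first one, $r_{12}$ leads
only to $r_{13}$ and $r_5$ only to $r_6$. The only way to avoid $q$ from $r_0$ is then
to stay in the cycle $r_3r_4$, which violates $f$. In the other three, the only
successor of $r_0$ is $r_1$.

\subsection{A Sound Use of Fairness across Parts}

The property $\Box\Diamond t_1$ says that the card is ejected infinitely often. The
check of Theorem~\ref{th:fair} does not establish it, because of the block spelled by
$r_0r_{12}$. Consider instead
\[
Q=(e_1\vee t_1)\wedge(f\Impl\Diamond\ex).
\]
Every tail of $Q$ violates $f$, and so does every finite product. An infinite product
satisfies $\Box\Diamond(e_1\vee t_1)$, which together with $f$ gives
$\Box\Diamond t_1$. By Theorem~\ref{th:crit}, $Q$ is sound for
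$f\Impl\Box\Diamond t_1$. All four parts satisfy $Q$. Indeed, every entry state is the
source or the target of an ejection, and an execution that never exits ends in one of
the cycles $r_3r_4$ and $r_8r_9$, where it violates $f$.

More generally, when all variables of the protocol are observed, the third item of
Theorem~\ref{th:main} applies. Every PLTL property that is true under $f$ can then be
proved on these four parts. This includes the property $P_6$, which is reported
in~\cite[Section~7.1]{CJMB05} as true but not established by parts.

\section{Performance of the Verification by Parts}\label{sec:perf}

The formulas $Q_\rho$ need not be tried one after the other.

\begin{theorem}\label{th:pass}
Given $\Phi$ and the parts of a partitioned system $\TS$, one can decide whether $\TS$
passes some local test that is sound for $\Phi$, and if so compute a formula $Q_\rho$
that it passes, in time $2^{O(n)}|\TS|$. Each part is loaded once, and only $2^{O(n)}$
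bits are kept from one part to the next.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:main}, the question is whether the blocks and tails of the parts
respect a common ranking. The construction in the proof of Lemma~\ref{lem:rank} either
produces one or exhibits a violating product, in which case there is none. It only needs
to know which of the formulas
\[
a,\qquad \Box\neg\ex\wedge\chi_\theta,\qquad \Edge_{\theta,\theta'},\qquad
\Edge_{\theta,\theta'}\wedge\neg\Pend_{\eta,\theta'}
\]
are satisfied by some execution of some part. Keep one bit for each of these $2^{O(n)}$
formulas, and update the bits when a part $M$ is loaded. Each formula has $O(n)$
distinct subformulas, so the update takes time $2^{O(n)}|M|$. The sizes of the parts add
up to $O(|\TS|)$. The computation of $\Theta$ and the final analysis of the graph on
$\Theta$ take time $2^{O(n)}$.
\end{proof}

The size bounds of Theorem~\ref{th:main} are tight up to the constants in the exponents,
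even without fairness.

\begin{theorem}\label{th:lower}
Over a fixed alphabet of five letters, there are formulas $\Phi_k$ of length $O(k)$ with
the following property. Every list of local formulas that is sound and optimal for
$\Phi_k$, in the sense of Theorem~\ref{th:main}, has at least $2^{2^k}$ members, and one
of them has length $\Omega(2^k)$.
\end{theorem}

\begin{proof}
Let $\Sigma=\{\#,\mathsf{a},\mathsf{b},\mathsf{0},\mathsf{1}\}$ and
\[
\Phi_k=\neg\Bigl(\nxt\mathsf{a}\wedge\nxt^{k+3}\mathsf{b}\wedge
\nxt\nxt\bigl((\mathsf{1}\Leftrightarrow\nxt^{k+2}\mathsf{1})\until\#\bigr)\Bigr).
\]
Consider a word starting with $\#cv\#c'v'\#$, where $c,c'\in\{\mathsf{a},\mathsf{b}\}$
and $v,v'\in\{\mathsf{0},\mathsf{1}\}^k$. It violates $\Phi_k$ exactly when
$c=\mathsf{a}$, $c'=\mathsf{b}$ and $v=v'$. For $U\subseteq\{\mathsf{0},\mathsf{1}\}^k$,
put
\[
H_U=\{\#\mathsf{a}v\#\mid v\in U\}\cup
\{\#\mathsf{b}v\#\mid v\in\{\mathsf{0},\mathsf{1}\}^k\setminus U\}.
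\]
Let $T_U$ accept the parts that have no tail and whose blocks are all in $H_U$. By
Lemma~\ref{lem:cut}, $T_U$ is sound for $\Phi_k$.

Let $\TS_U$ have two classes, each with one initial state labelled $\#$. From each of
these two states, every block of $H_U$ is spelled by a separate path, which stays in the
class until its last transition reaches the other initial state. Then $\TS_U$ passes
$T_U$, so it passes some formula of the list.

Let $U\ne U'$, say with $v\in U\setminus U'$. The product that alternates
$\#\mathsf{a}v\#$ and $\#\mathsf{b}v\#$ is simple and violates $\Phi_k$. By
Lemma~\ref{lem:rewire}, no sound test is passed by both $\TS_U$ and $\TS_{U'}$. The list
thus has a different member for each of the $2^{2^k}$ sets $U$. Finally, only
$2^{O(\ell)}$ local formulas have length at most $\ell$.
\end{proof}

\section{Conclusion and Future Works}\label{sec:concl}

With parts that stop at their boundary, the properties that can be checked directly under
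all fairness assumptions are exactly those satisfying (\ref{eq:closure}). For an arbitrary
PLTL property, finitely many local PLTL formulas prove everything that sound independent
tests on these parts can prove. If none of them succeeds on a correct system, then copies
of the same parts can be assembled into an incorrect one. One must then observe more
variables or change the partition.

We have not studied how to choose few observed variables, or a good partition, so that the
verification succeeds. The local formula of Section~\ref{sec:ex} is also much shorter than
the general construction. It would be useful to identify classes of properties whose
optimal local formulas have polynomial length.

\begin{thebibliography}{CJMB05}

\bibitem[AY01]{AY01}
R.~Alur and M.~Yannakakis.
Model checking of hierarchical state machines.
\emph{ACM Transactions on Programming Languages and Systems}, 23(3):273--303, 2001.

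\bibitem[BYZ05]{BYZ05}
L.~Brim, K.~Yorav, and J.~\v{Z}\'{\i}dkov\'a.
Assumption-based distribution of CTL model checking.
\emph{Software Tools for Technology Transfer}, 7(1):61--73, 2005.

\bibitem[CJMB05]{CJMB05}
S.~Chouali, J.~Julliand, P.-A. Masson, and F.~Bellegarde.
PLTL partitioned model checking for reactive systems under fairness assumptions.
\emph{ACM Transactions on Embedded Computing Systems}, 4(2):267--301, 2005.
Statements are numbered as in arXiv:cs/0602040.

\bibitem[Con71]{Con71}
J.~H. Conway.
\emph{Regular Algebra and Finite Machines}. Chapman and Hall, 1971.

\bibitem[JMO09]{JMO09}
J.~Julliand, P.-A. Masson, and E.~Oudot.
Partitioned PLTL model-checking for refined transition systems.
\emph{Information and Computation}, 207, 2009. doi:10.1016/j.ic.2009.02.001.

\bibitem[LP85]{LP85}
O.~Lichtenstein and A.~Pnueli.
Checking that finite state concurrent programs satisfy their linear specification.
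In \emph{POPL}, pages 97--107, 1985.

\bibitem[LT87]{LT87}
I.~Litovsky and E.~Timmerman.
On generators of rational $\omega$-power languages.
\emph{Theoretical Computer Science}, 53(2--3):187--200, 1987.

\bibitem[MMJ00]{MMJ00}
P.-A. Masson, H.~Mountassir, and J.~Julliand.
Modular verification for a class of PLTL properties.
In \emph{Integrated Formal Methods}, LNCS 1945, 2000.

\bibitem[Mos14]{Mos14}
B.~Moszkowski.
Compositional reasoning using intervals and time reversal.
\emph{Annals of Mathematics and Artificial Intelligence}, 71:175--250, 2014.

\bibitem[PDO22]{PDO22}
Y.~Phyo, C.~M. Do, and K.~Ogata.
A divide \& conquer approach to leads-to model checking.
\emph{The Computer Journal}, 65(6), 2022.

\bibitem[PM26]{PM26}
R.~Pettinau and C.~Matheja.
CTL* model checking on infinite families of finite-state labeled transition systems
(technical report). arXiv:2601.15756, 2026.

\bibitem[SC85]{SC85}
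A.~P. Sistla and E.~M. Clarke.
The complexity of propositional linear temporal logics.
\emph{Journal of the ACM}, 32(3):733--749, 1985.

\bibitem[Var91]{Var91}
M.~Y. Vardi.
Verification of concurrent programs: the automata-theoretic framework.
\emph{Annals of Pure and Applied Logic}, 51:79--98, 1991.

\bibitem[VW86]{VW86}
M.~Y. Vardi and P.~Wolper.
An automata-theoretic approach to automatic program verification.
In \emph{LICS}, pages 332--344, 1986.

\end{thebibliography}

\end{document}
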